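# A Short Proof of the Oracle Property of the Fused Lasso with the Adaptation of Parameter Ordering

Claude

*Autonomous unpublished manuscript*

**Summary.** When several studies with repeated measurements are pooled, one must decide which regression coefficients they share. The *fused lasso with the adaptation of parameter ordering* (FLAPO) of Wang, Wang, and Song (2016) does this by penalizing a quadratic inference function along an estimated ordering of the coefficients. We give a short, self-contained proof of its oracle property: root-$n$ consistency, selection consistency, and asymptotic normality. We assume fixed numbers of studies and covariates, a root-$n$ consistent initial estimator, and standard regularity conditions for the generalized method of moments. The tuning parameter satisfies $\lambda\to\infty$ and $\lambda n^{-1/2}\to0$, and also the usual adaptive lasso rate if a weight exponent is below one. The proof rests on one inequality for the penalty, which covers known and estimated orderings together. It applies to global minimizers of the nonconvex criterion, and it needs no subgradient conditions, epi-convergence, or second derivatives of the estimating functions.

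**Key words:** Adaptive lasso; Data integration; Exact penalty; Oracle property; Quadratic inference function.

## 1. Introduction

The subject of this article is the large sample theory of parameter fusion across studies with repeated measurements. Pooling such studies improves precision for the coefficients that they share, but the shared coefficients are seldom known in advance. Wang, Wang, and Song (2016), henceforth WWS, proposed FLAPO to find them. The method sorts initial study-specific estimates and places an adaptive fused lasso penalty (Tibshirani et al., 2005; Zou, 2006) on neighbors in the sorted list. Its loss is the quadratic inference function (QIF) of Qu et al. (2000). WWS state the oracle property for a known ordering (their Theorem 1), show that the ordering can be recovered (their Lemma 1), and then pass to the estimated ordering (their Theorem 2). The last is their main result.

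There are two customary routes to such theorems. Fan and Li (2001) first locate a root-$n$ consistent local optimizer by examining the criterion on a sphere. They then prove sparsity from the signs of partial derivatives, and finally expand the penalized score equation. Zou (2006), following Knight and Fu (2000), obtains the limit law from epi-convergence of convex criteria, and selection consistency from the Karush–Kuhn–Tucker conditions. The first route gives only a local optimizer. The second does not apply directly to the QIF, which is not convex.

Among related results, Tang and Song (2016) treat ordered fusion across studies for likelihood models, and Ke et al. (2015) treat it within a single linear model. Caner (2009) and Liao (2013) study penalized moment estimators. Hejný et al. (2024) analyze pattern recovery in linear models through convergence of subdifferentials.

Our proof works with the subspace $V$ of coefficient vectors that satisfy the true constraints. With probability tending to one, the sorting permutation fixes $V$ pointwise. The penalty is then steep across $V$ and nearly flat along it, whichever ordering is used. Once consistency is known, two comparisons of criterion values finish the proof. Comparing the estimator with an explicit least squares point of $V$ gives the rate and the limit law together. Comparing it with its own projection on $V$ gives exact fusion. Thus there is no separate proof of the rate, no score equation to solve, and no transfer from the known ordering to the estimated one.

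The devices have precedents. Comparison with the minimizer of a linearized moment criterion is used by Pakes and Pollard (1989). The projection step is exact penalization (Clarke, 1983), and Ke et al. (2015) use the subspace of groupwise constant vectors in a similar way. The derivative of the QIF is the familiar one for continuously updated moment estimators (Donald and Newey, 2000). Our contribution is to reduce the FLAPO theorem to these elementary steps.

Section 2 defines the estimator, Section 3 states the conditions and results, and Section 4 contains concluding remarks. All proofs are in Section 5.

## 2. Formulation and Method

There are $K$ studies, $p$ covariates, and $n$ clusters in total, with $K$ and $p$ fixed. The vector $\beta\in R^{Kp}$ collects all regression coefficients. Its true value $\beta^0$ is an interior point of a closed parameter set $\Theta$, which may be compact or all of $R^{Kp}$. We write $\|\cdot\|$ for the Euclidean and operator norms.

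Let $g_i(\beta)$ be the extended score of cluster $i$, with zeros in the blocks of the studies to which the cluster does not belong. The QIF is
$$
Q(\beta)=n\,\bar g(\beta)^TC(\beta)^{-1}\bar g(\beta),\qquad 
\bar g=\frac1n\sum_{i=1}^n g_i,\qquad C=\frac1n\sum_{i=1}^n g_ig_i^T .
$$
The Moore–Penrose inverse is used where $C$ is singular. Since $\bar g$ lies in the range of $C$, we always have $n\|\bar g\|^2\le\|C\|\,Q$. The particular form of $g_i$ will play no role.

For each covariate $l$, label its $K$ coefficients so that $\beta^0_{1,l}\le\cdots\le\beta^0_{K,l}$. Define the invertible matrix $B$ and the parameter $\phi=B\beta$ by
$$
\phi_{1,l}=\beta_{1,l},\qquad \phi_{k,l}=\beta_{k,l}-\beta_{k-1,l}\quad(k\ge2).
$$
Write $j$ for a pair $(k,l)$, and put
$$
\phi^0=B\beta^0,\qquad \mathcal A_0=\{j:\phi^0_j=0\},\qquad V=\{b:(Bb)_j=0\text{ for all }j\in\mathcal A_0\}.
$$
The subspace $V$ contains $\beta^0$. Its members are constant on each *group*, that is, on each set of coefficients of one covariate that have a common true value.

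Let $\beta^*$ be an initial estimator, and let $\Pi$ be one of two permutation matrices:

- for the *known ordering*, $\Pi$ is the identity;
- for the *estimated ordering*, $\Pi$ sorts the entries of $\beta^*$ increasingly within each covariate, with ties broken arbitrarily.

In both cases the FLAPO penalty is
$$
P(\beta)=\sum_j w_j\,|(B\Pi\beta)_j|,\qquad w_j=|(B\Pi\beta^*)_j|^{-\gamma(j)}. \tag{1}
$$
Here $\gamma(j)=\gamma_1>0$ if $k=1$, and $\gamma(j)=\gamma_2>0$ otherwise. Put $\gamma=\min(\gamma_1,\gamma_2)$; the usual choice is $\gamma_1=\gamma_2=1$. Infinite weights are allowed, with $\infty\cdot0=0$.

The estimator is any measurable choice of
$$
\hat\beta\in\arg\min_{\beta\in\Theta}\{Q(\beta)+\lambda P(\beta)\}, \tag{2}
$$
and we set $\hat\phi=B\Pi\hat\beta$ and $\hat{\mathcal A}_0=\{j:\hat\phi_j=0\}$. The two choices of $\Pi$ give the estimators that WWS denote by $\hat\phi_{\widetilde F}$ and $\hat\phi_{\widetilde F_e}$.

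The estimated $\Pi$ need not converge. For instance, with four studies, one covariate, and $\beta^0=(1,1,1,2)^T$, the first three initial estimates may come in any order, however large $n$ is. All six of these orders, though, fix every vector of $V=\{(x,x,x,y)^T\}$.

## 3. Large Sample Properties

We use the following conditions, in which $\partial$ denotes the Jacobian with respect to $\beta$.

**Assumption 1.** On each compact subset of $\Theta$, $\sup\|C\|=O_p(1)$ and $\bar g\to g_0$ uniformly in probability. The function $g_0$ is continuous and vanishes only at $\beta^0$.

**Assumption 2.** On some ball centered at $\beta^0$, the $g_i$ are continuously differentiable and $\sup n^{-1}\sum_i\|\partial g_i\|=O_p(1)$.

**Assumption 3.** Uniformly over any sequence of balls shrinking to $\beta^0$, $\partial\bar g\to J$ and $C\to\Sigma$ in probability. The matrix $J$ has full column rank, and $\Sigma$ is positive definite.

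**Assumption 4.** $\Psi_n=n^{1/2}\bar g(\beta^0)\to N(0,\Sigma)$ in distribution.

These are the usual conditions for the *unpenalized* moment estimator (Hansen, 1982; Newey and McFadden, 1994). None involves the penalty, the ordering, or the groups. Section 5.1 derives them from moment conditions on the clusters. WWS list their own conditions in an online supplement that was not available to us, so we have not compared the two lists item by item.

The first lemma contains all that we need about the penalty.

**Lemma 1.** *Suppose $\beta^*-\beta^0=O_p(n^{-1/2})$. For either ordering, there are a constant $M$ and positive random variables $\rho_n=O_p(n^{-\gamma/2})$ such that the following holds with probability tending to one. For all $\beta\in R^{Kp}$ and $b\in V$, we have $\Pi b=b$, $P(b)\le M\|b\|$, $\|\beta\|\le MP(\beta)$, and*
$$
P(\beta)-P(b)\ \ge\ \rho_n^{-1}\operatorname{dist}(\beta,V)-M\|\beta-b\|. \tag{3}
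$$

The proof is in Section 5.2. The second lemma, proved in Section 5.3, contains all that we need about the loss near $\beta^0$. Define the quadratic
$$
L(u)=(\Psi_n+Ju)^T\Sigma^{-1}(\Psi_n+Ju).
$$

**Lemma 2.** *Suppose Assumptions 2–4 hold.*

*(i) If $\beta_n\to\beta^0$ in probability and $u_n=n^{1/2}(\beta_n-\beta^0)$, then $Q(\beta_n)=L(u_n)+o_p(1)(1+\|u_n\|^2)$.*

*(ii) On a ball of radius $O_p(n^{-1/2})$ centered at $\beta^0$, $Q$ has Lipschitz constant $O_p(n^{1/2})$.*

Let $G=(JB^{-1})^T$, so that $G^T$ is the limiting Jacobian with respect to $\phi$. Let $G_{\mathcal A_0^c}$ consist of the rows of $G$ indexed by $\mathcal A_0^c$. The following theorem gives the conclusions of Theorems 1 and 2 of WWS.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\beta^*-\beta^0=O_p(n^{-1/2})$, $\lambda\to\infty$, and $\lambda n^{-1/2}\to0$. If $\gamma<1$, suppose also that $\lambda n^{(\gamma-1)/2}\to\infty$. Then, for both the known and the estimated ordering:*

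*(a) (root-$n$ consistency) $\hat\phi-\phi^0=O_p(n^{-1/2})$;*

*(b) (selection consistency) $\operatorname{pr}(\hat{\mathcal A}_0=\mathcal A_0)\to1$;*

*(c) (asymptotic normality)*
$$
n^{1/2}(\hat\phi_{\mathcal A_0^c}-\phi^0_{\mathcal A_0^c})
=-(G_{\mathcal A_0^c}\Sigma^{-1}G_{\mathcal A_0^c}^T)^{-1}G_{\mathcal A_0^c}\Sigma^{-1}\Psi_n+o_p(1),
$$
*which converges in distribution to $N\{0,(G_{\mathcal A_0^c}\Sigma^{-1}G_{\mathcal A_0^c}^T)^{-1}\}$.*

The proof is in Section 5.4. It also shows that $\hat\phi=B\hat\beta$ with probability tending to one. It therefore does not matter whether the fitted differences are read along the estimated ordering or the true one.

We end the section with three remarks on scope. They are proved in Section 5.5 and are not needed for the theorem.

*Remark 1.* For $\gamma\ge1$, the conditions on $\lambda$ are exactly those of WWS. For $\gamma<1$, the additional condition is that of Zou (2006), and the theorem is false if it is omitted.

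*Remark 2.* If Assumption 1 is dropped and the other hypotheses are kept, then with probability tending to one there is a local minimizer, and it can be chosen to satisfy (a)–(c). This is the form of the oracle property in Fan and Li (2001).

*Remark 3.* Proposition 1 of WWS concerns the full fused lasso, which adaptively penalizes every coefficient and every within-covariate difference. Under the hypotheses of Theorem 1, that estimator also satisfies (a)–(c), with $\hat\phi=B\hat\beta$, provided that no covariate has both a negative and a zero true coefficient.

## 4. Concluding Remarks

The oracle property of FLAPO comes from the two scales in (3). For $\gamma=1$, the slope of $\lambda P$ across $V$ is at least of order $\lambda n^{1/2}$, and its slope along $V$ is at most of order $\lambda$. The slope of $Q$ at root-$n$ distance from $\beta^0$ is of order $n^{1/2}$. The two conditions on $\lambda$ place the loss strictly between these scales. The penalty therefore decides which coefficients fuse, and the loss decides their common values.

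Like the theorem of WWS, ours concerns a fixed dimension and a fixed $\beta^0$. It does not give uniformity over coefficients whose gaps shrink with $n$; see Pötscher and Schneider (2009) for this limitation of the adaptive lasso. We have not addressed the finite-sample error bounds or the bias-corrected inference of WWS.

## 5. Supplementary Materials

Throughout this section, relations between random quantities are asserted on events whose probability tends to one.

### 5.1 Regularity conditions

Suppose the clusters are independent, identically distributed within each study, and study $k$ has a limiting share $\pi_k>0$ of them. Suppose that the score of each study has the following properties:

- it is continuous, with a square integrable envelope on each compact set;
- its mean is zero at the true value and nowhere else;
- it is continuously differentiable near the true value, and its Jacobian has an integrable envelope there;
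- at the true value, its mean Jacobian $J_k$ has full column rank and its covariance $\Sigma_k$ is positive definite.

The uniform law of large numbers states that averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly in probability to their expectation, which is continuous (Newey and McFadden, 1994, Lemma 2.4). Apply it within each study to $g_i$, $g_ig_i^T$, $\partial g_i$, and $\|\partial g_i\|$. This gives Assumptions 1–3, where $J$ and $\Sigma$ have the study blocks $\pi_kJ_k$ and $\pi_k\Sigma_k$. The central limit theorem gives Assumption 4.

### 5.2 Proof of Lemma 1

Since $\beta^*$ is consistent, $\beta^0_{k,l}<\beta^0_{k',l}$ implies $\beta^*_{k,l}<\beta^*_{k',l}$. Hence $\Pi$ permutes coordinates only within groups, and so it fixes $V$ pointwise. In particular $\Pi\beta^0=\beta^0$, and
$$
\|B\Pi\beta^*-\phi^0\|\le\delta_n:=\|B\|\,\|\beta^*-\beta^0\|+n^{-1/2}=O_p(n^{-1/2}).
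$$
Thus $w_j\ge\delta_n^{-\gamma}\ge1$ for $j\in\mathcal A_0$, while the other weights converge in probability to finite positive limits. All weights are bounded away from zero and $B$ is invertible, so $\|\beta\|\le MP(\beta)$ for a large enough constant $M$.

Write $P=P_0+P_1$, where $P_0$ collects the terms of (1) with $j\in\mathcal A_0$. The weights in $P_1$ are bounded, so $P_1$ is $M$-Lipschitz after enlarging $M$. For $b\in V$, the identity $\Pi b=b$ gives $P_0(b)=0$. Therefore $P(b)\le M\|b\|$ and
$$
P(\beta)-P(b)\ge P_0(\beta)-M\|\beta-b\|.
$$
Setting the $\mathcal A_0$ coordinates of $B\Pi\beta$ to zero and applying $B^{-1}$ produces a point of $V$. Since $\Pi$ is an isometry that fixes $V$,
$$
\operatorname{dist}(\beta,V)=\operatorname{dist}(\Pi\beta,V)\le\|B^{-1}\|\sum_{j\in\mathcal A_0}|(B\Pi\beta)_j|\le\|B^{-1}\|\,\delta_n^{\gamma}\,P_0(\beta).
$$
This proves (3) with $\rho_n=\|B^{-1}\|\delta_n^\gamma$. ∎

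### 5.3 Proof of Lemma 2

Put $u=n^{1/2}(\beta-\beta^0)$, and integrate $\partial\bar g$ along the segment from $\beta^0$ to $\beta$. By Assumption 3, uniformly on any ball of radius $o_p(1)$ centered at $\beta^0$,
$$
n^{1/2}\bar g(\beta)=\Psi_n+Ju+o_p(1)\|u\|,\qquad C(\beta)^{-1}=\Sigma^{-1}+o_p(1).
$$
Since $\Psi_n=O_p(1)$, substitution in $Q$ gives (i).

On the ball in (ii), the same expansions give $Q=O_p(1)$ and $\tau:=C^{-1}\bar g=O_p(n^{-1/2})$, both uniformly. Differentiating $Q$, including its weight matrix, gives
$$
\partial Q=2\sum_{i=1}^n(1-\tau^Tg_i)\,\tau^T\partial g_i .
$$
Because $\sum_i(\tau^Tg_i)^2=n\tau^TC\tau=Q$, each $|\tau^Tg_i|$ is at most $Q^{1/2}$. By Assumption 2,
$$
\|\partial Q\|\le2(1+Q^{1/2})\,\|\tau\|\sum_{i=1}^n\|\partial g_i\|=O_p(n^{1/2})
$$
uniformly on the ball, which proves (ii). ∎

### 5.4 Proof of Theorem 1

Put $\hat u=n^{1/2}(\hat\beta-\beta^0)$ and $d=\operatorname{dist}(\hat u,V)=n^{1/2}\operatorname{dist}(\hat\beta,V)$. By (2) and (3), every $b\in V\cap\Theta$ satisfies
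$$
Q(\hat\beta)-Q(b)+a_nd\ \le\ \varepsilon_n\,n^{1/2}\|\hat\beta-b\|, \tag{4}
$$
where $a_n=\lambda n^{-1/2}/\rho_n$ and $\varepsilon_n=M\lambda n^{-1/2}$. By the conditions on $\lambda$, $a_n\to\infty$ in probability and $\varepsilon_n\to0$. The points $b$ used below tend to $\beta^0$, so they lie in $\Theta$.

*Step 1: consistency.* By (2) and Lemma 1,
$$
Q(\hat\beta)+\lambda P(\hat\beta)\le Q(\beta^0)+\lambda M\|\beta^0\|=O_p(\lambda).
$$
Hence $\|\hat\beta\|\le MP(\hat\beta)=O_p(1)$. Assumption 1 then gives $\|\bar g(\hat\beta)\|^2\le\|C(\hat\beta)\|\,Q(\hat\beta)/n=o_p(1)$, and so $g_0(\hat\beta)=o_p(1)$. On a compact set, $g_0$ is bounded away from zero outside any neighborhood of $\beta^0$. Thus $\hat\beta\to\beta^0$ in probability.

*Step 2: rate and limit law.* Let $v$ minimize $L$ over $V$. For $u\in V$ we have $Ju=G_{\mathcal A_0^c}^T(Bu)_{\mathcal A_0^c}$, so the generalized least squares formula gives
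$$
(Bv)_{\mathcal A_0^c}=-(G_{\mathcal A_0^c}\Sigma^{-1}G_{\mathcal A_0^c}^T)^{-1}G_{\mathcal A_0^c}\Sigma^{-1}\Psi_n,\qquad (Bv)_{\mathcal A_0}=0. \tag{5}
$$
Both $v$ and $\nabla L(v)$ are $O_p(1)$, and $\nabla L(v)$ is orthogonal to $V$. Put $t=\|\hat u-v\|$, and let $c>0$ be the least eigenvalue of $J^T\Sigma^{-1}J$. Since $L$ is quadratic,
$$
L(\hat u)-L(v)\ge ct^2+\nabla L(v)^T(\hat u-v)\ge ct^2-\|\nabla L(v)\|\,d .
$$
Take $b=\beta^0+n^{-1/2}v$ in (4), and apply Lemma 2(i) at $\hat\beta$ and at $b$. This gives
$$
ct^2+\{a_n-\|\nabla L(v)\|\}\,d\ \le\ \varepsilon_nt+o_p(1)(1+t^2)=o_p(1)(1+t^2).
$$
The expression in braces is positive, so $t^2/(1+t^2)=o_p(1)$. That is,
$$
\hat u=v+o_p(1). \tag{6}
$$

*Step 3: exact fusion.* Now let $b$ be the orthogonal projection of $\hat\beta$ on $V$, so that $n^{1/2}\|\hat\beta-b\|=d$. Since $\beta^0\in V$, (6) gives $\|b-\beta^0\|\le\|\hat\beta-\beta^0\|=O_p(n^{-1/2})$. By Lemma 2(ii), $|Q(\hat\beta)-Q(b)|\le O_p(1)\,d$, and (4) becomes
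$$
\{a_n-\varepsilon_n-O_p(1)\}\,d\le0 .
$$
Hence $d=0$, that is, $\hat\beta\in V$.

Because $\Pi$ fixes $V$, it follows that $\hat\phi=B\hat\beta$ and $\hat\phi_{\mathcal A_0}=0$. By (6), $n^{1/2}(\hat\phi-\phi^0)=Bv+o_p(1)$, so (5) and Assumption 4 give (a) and (c). By (a), the coordinates of $\hat\phi$ outside $\mathcal A_0$ are nonzero, which completes (b). ∎

### 5.5 Proofs of the remarks

*Remark 1.* Take $p=1$, $\Theta=R^2$, and two studies of equal size with independent $N(1,1)$ observations and scores $Y_{k,i}-\beta_k$. Let $\beta^*$ be the vector of sample means, $\gamma_1=\gamma_2=\gamma<1$, and $\lambda=\log n$. Every hypothesis holds except the additional rate condition, and Step 1 does not use that condition.

Both weights are $O_p(n^{\gamma/2})$, so $\lambda P$ has Lipschitz constant $o_p(n^{1/2})$. Thus (4) holds with $R^2$ in place of $V$, with $d=0$ and $\varepsilon_n=o_p(1)$. Step 2 then gives $\hat\beta=\beta^*+o_p(n^{-1/2})$. Hence $n^{1/2}(\hat\beta_1-\hat\beta_2)$ has a nondegenerate normal limit, so $\operatorname{pr}(\hat\beta_1=\hat\beta_2)\to0$ and (b) fails.

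*Remark 2.* Minimize over the closed ball of radius $n^{-1/4}$ centered at $\beta^0$. A minimizer exists because $Q$ is continuous there and $P$ is lower semicontinuous. It is automatically consistent, so Step 1, the only step that uses Assumption 1, can be skipped. The points $b$ of Steps 2 and 3 lie in the ball, so these steps apply. By (6) the minimizer is interior to the ball, and it is therefore a local minimizer on $\Theta$.

*Remark 3.* Let $P_0$ collect the terms of the full penalty whose contrasts vanish at $\beta^0$. Under the stated proviso, the common kernel of these contrasts is $V$. The sum of their absolute values is then a norm on $R^{Kp}/V$, so it is at least a constant multiple of $\operatorname{dist}(\cdot,V)$. The reciprocals of their weights are $O_p(n^{-\gamma/2})$, and the other weights have finite positive limits. Lemma 1 follows as in Section 5.2, with $\Pi$ the identity, and Section 5.4 applies unchanged.
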